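# Random expansions of trees at the logarithmic scale: convergence without elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koponen and Tousinejad proved a convergence law for random expansions of trees $\mathcal T_n$ of bounded height by asymptotically eliminating aggregation functions. Their hypothesis spreads averages over many more than $\ln n$ siblings. We ask what happens when about $\ln n$ siblings carry a positive part of an average.

We consider formulas built from continuous connectives, maxima, minima and arithmetic means conditioned on the tree, and networks in which probabilities depend only on closure types. Suppose that all leaves are on the same level, that the number of children of a nonleaf is superlogarithmic with a growth exponent depending only on the level, and that on each level the distribution of subtree counts among siblings has an $L^2$ limit on the scale $\ln n$. We prove that every such formula then converges in distribution, although elimination can fail. For height two, with a positive exponent at the leaves and all shares of subtree counts of order $O(1/\ln n)$, the existence of the $L^2$ limits is also necessary. A corollary is a zero-one law in continuous logic for random binary codes of every positive rate. The proof uses a predimension in which relative entropy takes the place of the number of edges.

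## 1. Introduction

Many logical convergence laws are consequences of an elimination theorem. One shows that, with high probability, a formula agrees with a simple formula on all tuples, and then computes the distribution of the simple formula.

Koponen and Tousinejad [13] do this for the real-valued logic $PLA^*$ on random expansions of trees $\mathcal T_n$ of bounded height. Their Assumption 6.3 requires that every nonroot vertex has many more than $\ln n$ siblings with nearly the same number of copies of a given subtree. Their Example 6.2 shows that convergence can fail if one or two children of the root are the parents of almost all leaves. This suggests a question.

> *Does the convergence law survive if the number of such heavy children is about $\gamma\ln n$, for a constant $\gamma>0$?*

For example, let the root have $\lceil\gamma\ln n\rceil$ heavy children with $\lceil n(\ln n)^2\rceil$ children each, and $\lceil(\ln n)^2\rceil$ light children with $n$ children each. Think of them as large and small communities of individuals. Let $R(z,x)$, read "individual $z$ approves of community $x$", hold independently with probability $1/2$.

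The proportion of the population living in communities that a given $z$ approves of is close to $1/2$. Its maximum over $z$, however, tends to the largest $p\in[1/2,1]$ with
$$\gamma\,(\ln 2-h(p))\le 1, \tag{1.1}$$
where $h(p)=-p\ln p-(1-p)\ln(1-p)$. So elimination fails (Corollary 7.3). A formula can select atypical individuals, then others that are atypical relative to these, and so on, with averages taken in between.

We show that the convergence law holds nevertheless. Theorem 7.1 applies to trees of any fixed height, with all leaves on the last level, such that

1. every nonleaf has many more than $\ln n$ children,
2. every vertex on level $\ell-1$ has $n^{\rho_\ell+o(1)}$ children, and
3. on each level, the shares that siblings have of the copies of a fixed subtree converge, on the scale $\ln n$, to a *profile* in $L^2(0,\infty)$.

Relations may have any arity. The probability of a relation may depend on the closure type of the tuple over the preceding relations, as in [13, Corollary 8.2]. Formulas may nest maxima, minima and averages arbitrarily, where averages are conditioned on closure types of the tree. We do not treat other aggregation functions.

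The hypothesis of [13] makes all profiles zero, so the new case is that of nonzero profiles. Neither (1) nor (2) can be omitted from our theorem (Proposition 7.5). For height two, under (1) and (2) with $\rho_2>0$ and with shares of order $O(1/\ln n)$, the convergence law is *equivalent* to (3) (Theorem 7.2). We also deduce that every sentence of continuous logic converges in probability on random binary codes of a fixed positive rate with the Hamming distance (Corollary 7.4).

**Related work.** Convergence laws for logics with aggregation are proved by elimination in [12, 13, 14]. Adam-Day, Benedikt and Larrauri [1] treat averages together with suprema on dense and linearly sparse random graphs, using an approximate game in the sparse case. Benedikt and Zhukovskii [3] extend convergence to $G(n,n^{-\alpha})$ for irrational $\alpha\in(0,1)$. Goldbring, Hart and Kruckman [8] prove a zero-one law in continuous logic for uniformly random finite metric spaces, with a limit theory that eliminates quantifiers. These results do not cover our situation, in which the maxima are governed by large deviations of the averages.

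The plan of our proof, with strong sets, safe extensions and generic copies, comes from Shelah and Spencer [15], Spencer [16] and Baldwin and Shelah [2]. The predimension method is due to Hrushovski [10]. Proposition 5.6 is a uniform version, for trees, of the second moment argument known as the mutual covering lemma [6]. Guruswami et al. [9] use entropy to determine which bounded configurations occur in a random code, which corresponds to existential statements. Formula (1.1) is a classical calculation of the Erdős–Rényi kind [7].

What we add is a back-and-forth argument for an entropy predimension. The law of [15] needs $\alpha$ to be irrational in order to exclude extensions of predimension zero. Here the predimension takes a continuum of values, so extensions with predimension arbitrarily close to zero cannot be excluded. We instead perturb them into safe ones, with an error that does not depend on the number of vertices already chosen (Proposition 6.4). For this reason there are no exceptional values of $\gamma$ or of the rate.

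**Organization.** Section 2 collects probabilistic facts, and Section 3 defines the formulas and distributions. Section 4 states the assumption on the trees and reduces all averages to two basic kinds. Section 5 introduces the predimension, and Section 6 contains the back-and-forth argument. The main results are in Section 7.

## 2. Preliminaries

Logarithms are natural, and "w.h.p." means with probability tending to 1. For laws $P,Q$ on a finite set, $\|P-Q\|$ is the total variation distance and $D(P\|Q)=\sum_uP(u)\ln(P(u)/Q(u))$ is the relative entropy.

We use the following facts from [4]. If $Q$ has full support, then $D(P\|Q)$ is convex and continuous in $P$. Pinsker's inequality says that $\|P-Q\|\le\sqrt{D(P\|Q)/2}$. If $P$ is a law on a product of two sets, with first marginal $P_1$, then the chain rule gives
$$D(P\|Q_1\otimes Q_2)=D(P_1\|Q_1)+D(P\|P_1\otimes Q_2).$$

**Lemma 2.1.** *Let $P$ be a law on $\{0,1\}^X$ and $Q$ a product law with full support. Write $P_Y,Q_Y$ for the marginals on $Y\subseteq X$. Then $Y\mapsto D(P_Y\|Q_Y)$ is nondecreasing and supermodular.*

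**Proof.** Monotonicity follows from the chain rule. The function is an additive function of $Y$ minus the entropy of $P_Y$, and entropy is submodular. $\square$

The *empirical law* of a finite sequence is the law of a uniformly chosen entry.

**Lemma 2.2** (method of types, [4, Chapter 2]). *Let $X,Y$ be finite sets, fix $x_1,\dots,x_m\in X$, and let $y_1,\dots,y_m\in Y$ be independent with a law $Q$ of full support. The sequence $((x_i,y_i))_{i\le m}$ has at most $(m+1)^{|X||Y|}$ possible empirical laws. Each possible law $P$ occurs with probability between*
$$(m+1)^{-|X||Y|}e^{-mD(P\|P_1\otimes Q)}\quad\text{and}\quad e^{-mD(P\|P_1\otimes Q)}.$$

**Lemma 2.3** (Hoeffding's inequality). *If $Z$ is a sum of independent random variables with values in intervals $[0,w_i]$, then $\mathbb P(|Z-\mathbb EZ|\ge\varepsilon)\le2\exp(-2\varepsilon^2/\sum_i w_i^2)$.*

**Lemma 2.4** (Gärtner–Ellis theorem, [5, Theorem 2.3.6]). *Let $X_n$ be real random variables and let $a_n\to\infty$. Suppose that $a_n^{-1}\ln\mathbb Ee^{\theta a_nX_n}\to\Lambda(\theta)$ for all real $\theta$, where $\Lambda$ is finite and differentiable. Then $X_n$ satisfies the large deviation principle with speed $a_n$ and rate function $\Lambda^*(x)=\sup_\theta(\theta x-\Lambda(\theta))$.*

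## 3. Trees, formulas and networks

Let $\tau=\{E\}$, where $E$ is the parent-child relation, and let $\sigma\supseteq\tau$ be finite and relational. ***We fix $\Delta\ge1$. All trees are finite, rooted and of height at most $\Delta$.*** The root is on level 0, and $\mathrm{ch}(v)$ is the set of children of $v$.

**Definition 3.1.** The *closure* $\mathrm{cl}(B)$ of a set of vertices consists of $B$, the root and all ancestors of members of $B$. The set $B$ is *closed* if $\mathrm{cl}(B)=B$. A *closure type over $\tau$* is a formula $\chi(\bar x)$ which says that the entries of $\bar x$ are distinct and specifies the tree $\mathrm{cl}(\bar x)$, with $\bar x$ marked, up to isomorphism.

A $[0,1]$-valued function of an expansion $\mathcal A$ of a tree and a tuple $\bar a$ of fixed length is *local* if it depends only on the isomorphism type of $(\mathcal A{\restriction}\mathrm{cl}(\bar a),\bar a)$.

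There are finitely many such isomorphism types, and each is first-order definable. The closure-basic formulas of [13] define local functions.

**Definition 3.2.** The *mean-max formulas* are the formulas of $PLA^*(\sigma)$ obtained from constants in $[0,1]$ and atomic first-order formulas by the following operations:

1. applying a continuous function $[0,1]^k\to[0,1]$;
2. forming $\max(\varphi:\bar y:\chi)$ or $\min(\varphi:\bar y:\chi)$, where $\chi$ is a $0/1$-valued mean-max formula;
3. forming $\mathrm{am}(\varphi:\bar y:\chi)$, where $\chi(\bar x,\bar y)$ is a closure type over $\tau$. Here $\varphi$ may have free variables besides $\bar x\bar y$.

The value of an aggregation is the maximum, minimum or arithmetic mean of the values of $\varphi$ over all $\bar y$ satisfying $\chi$. It is 0 if there is no such $\bar y$. The value of $\varphi(\bar a)$ in $\mathcal A$ is denoted $\mathcal A(\varphi(\bar a))$.

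We write $\wedge$ for the minimum of two numbers. Every first-order formula is equivalent to a mean-max formula.

**Definition 3.3.** A *local network* $\mathbb G$ is a directed acyclic graph on $\sigma\setminus\tau$ together with, for each $R\in\sigma\setminus\tau$, a local function $\theta_R(\bar x)$ of the reduct to $\tau$ and the parents of $R$.

Given a tree $\mathcal T_n$, it induces a distribution $\mathbb P_n$ on the set $\mathbf W_n$ of expansions of $\mathcal T_n$ to $\sigma$. The relations are generated in an order compatible with the graph. Given the earlier relations, the *atoms* $R(\bar a)$ hold independently with probabilities $\theta_R(\bar a)$. We call $\mathbb G$ *independent* if every $\theta_R$ is a constant in $(0,1)$.

As in [13], $\varphi$ and $\psi$ are *asymptotically equivalent* if, for every $\varepsilon>0$, w.h.p. their values differ by at most $\varepsilon$ on all tuples simultaneously.

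**Lemma 3.4.** *For every local network there is an independent network, over another signature, in which first-order formulas define relations with the joint distribution $\mathbb P_n$. The new network and the formulas do not depend on the trees.*

**Proof.** For every $R$ and every value $p\in(0,1)$ of $\theta_R$, take a symbol $R_p$ of the same arity, with probability $p$. By recursion along the graph, declare $R(\bar a)$ true if $\theta_R(\bar a)=1$, or if $\theta_R(\bar a)=p\in(0,1)$ and $R_p(\bar a)$ holds. This gives the required distribution. By induction each $R$ is a local function of the new structure, and so is first-order definable. $\square$

Substituting these definitions into a mean-max formula gives a mean-max formula.

## 4. The base sequence of trees

***From now on $\mathbf T=(\mathcal T_n:n\in\mathbb N^+)$ is a sequence of trees with all leaves on level $\Delta$.***

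Let $\mathsf N(b,S)$ be the number of subtrees of $\mathcal T_n$ that are rooted in $b$ and isomorphic to the tree $S$. Suppose that $v$ is on level $\ell-1$ and that $S$ has height at most $\Delta-\ell$. The *share* of $b\in\mathrm{ch}(v)$ is
$$w_{v,S}(b)=\frac{\mathsf N(b,S)}{\sum_{b'\in\mathrm{ch}(v)}\mathsf N(b',S)}.$$
Under (1) below, this is defined for all large $n$. Given an ordering $b_1,b_2,\dots$ of $\mathrm{ch}(v)$, put
$$f_{v,S}(t)=\ln n\cdot w_{v,S}(b_{\lceil t\ln n\rceil})\qquad(t>0),$$
with value 0 if there is no such child. Then $\int f_{v,S}=1$ and $\int f_{v,S}^2=\ln n\sum_bw_{v,S}(b)^2$.

**Assumption 4.1.**

1. The least number of children of a nonleaf, divided by $\ln n$, tends to infinity.
2. There are *exponents* $\rho_1,\dots,\rho_\Delta\ge0$ such that, uniformly, every vertex on level $\ell-1$ has $n^{\rho_\ell+o(1)}$ children.
3. The children of every nonleaf can be ordered so that the following holds. For all $\ell$ and all $S$ of height at most $\Delta-\ell$, there is a *profile* $f_{\ell,S}\in L^2(0,\infty)$ such that $\|f_{v,S}-f_{\ell,S}\|_2\to0$, uniformly for $v$ on level $\ell-1$.

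**Remark 4.2.** Assumption 6.3 of [13] implies (1). By [13, Remark 6.4] it also bounds all shares by $2/g_3(n)=o(1/\ln n)$, so (3) holds with all profiles zero. It does not imply (2).

**Example 4.3.** Let $\Delta=2$, and let $S_k$ consist of a root with $k\ge1$ children.

(a) The trees of the introduction satisfy Assumption 4.1 with exponents $(0,1)$ and $f_{1,S_k}=\gamma^{-1}\mathbf 1_{(0,\gamma]}$.

(b) Let the root have $\lceil(\ln n)^2\rceil$ children, of which the $i$th has $\lceil n/(i+\ln n)^2\rceil$ children. The exponents are $(0,1)$, and $f_{1,S_k}(t)=(2k-1)(1+t)^{-2k}$.

In both cases the profiles of the one-vertex tree are zero.

***Until the end of Section 6 we adopt Assumption 4.1 and fix an independent network.***

**Definition 4.4.** Fix $c>0$ and $J\in\mathbb N^+$, and let $m=\lceil c\ln n\rceil$. If $v$ is on level $\ell-1$ and $\rho_\ell=0$, the *blocks of $v$* are
$$H(v,j)=\{b_i:(j-1)m<i\le jm\},\qquad j=1,\dots,J.$$
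Other vertices have no blocks. The blocks of a set are the blocks of its members.

A *kernel* $\mu$ for level $\ell$ assigns, for all large $n$, a law $\mu_v$ on $\mathrm{ch}(v)$ to every $v$ on level $\ell-1$. It is a *block kernel* if, for some fixed $j$, $\mu_v$ is uniform on $H(v,j)$. It is *diffuse* if, uniformly in $v$,
$$\ln n\sum_b\mu_v(b)^2\to0\quad\text{and}\quad\max_b\mu_v(b)\le n^{-\rho_\ell+o(1)}.$$

*Terms* are built from local functions by continuous connectives, by maxima $\max_y$ over all vertices, and by averages $\mathbb E_{y\sim\mu_x}$, where $\mu$ is a block kernel or a diffuse kernel. Such an average is 0 if $x$ is on the wrong level.

The *uniform kernel*, which is uniform on $\mathrm{ch}(v)$, is diffuse. For both kinds of kernel, $\max_b\mu_v(b)$ tends to 0 and is at most $n^{-\rho_\ell+o(1)}$.

**Lemma 4.5.** *Given finitely many pairs $(\ell,S)$ and $\eta>0$, we can choose $c$ and $J$ so that each kernel $v\mapsto w_{v,S}$ is, for large $n$ and all $v$, within $\eta$ of a convex combination of block kernels and a diffuse kernel. The coefficients do not depend on $n$ or $v$.*

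**Proof.** By Assumption 4.1(1) and (2), the numbers $\mathsf N(b,S)$ for $b$ on level $\ell$ agree up to factors $n^{o(1)}$. Hence $w_{v,S}(b)=n^{-\rho_\ell+o(1)}$. If $\rho_\ell>0$, the kernel is therefore itself diffuse.

Suppose that $\rho_\ell=0$, and let $f=f_{\ell,S}$. Then $f\ge0$ and $\int f\le1$. Choose $t_n\to\infty$ with $t_n\ln n$ an integer and $\sqrt{t_n}\max_v\|f_{v,S}-f\|_2\to0$. Then, uniformly in $v$,
$$f_{v,S}\mathbf 1_{(0,t_n]}\to f\ \text{ in }L^1,\qquad f_{v,S}\mathbf 1_{(t_n,\infty)}\to0\ \text{ in }L^2.$$
So the restriction of $w_{v,S}$ to $\{b_i:i>t_n\ln n\}$ has mass tending to $\lambda_0=1-\int f$. If $\lambda_0>0$, its normalization is a diffuse kernel. If $\lambda_0=0$, it is negligible.

If $c$ is small and $cJ$ is large, then $f$ is within $\eta/2$ in $L^1$ of a nonnegative function that has the same integral, is constant on each interval $((j-1)c,jc]$, and vanishes beyond $cJ$. One choice of $c$ and $J$ serves for finitely many $f$. Let $\lambda_j$ be the integral of this step function over the $j$th interval. Since $m/\ln n\to c$, the combination with coefficient $\lambda_j$ for the $j$th block kernel and $\lambda_0$ for the diffuse kernel is as required. $\square$

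**Proposition 4.6.** *For every mean-max formula $\varphi$ and $\varepsilon>0$ there are $c$, $J$ and a term that, for all large $n$, is within $\varepsilon$ of $\varphi$ on all tuples in all $\mathcal A\in\mathbf W_n$.*

**Proof.** Conditioned maxima and minima are expressed by $\max_{\bar y}(\chi\wedge\varphi)$ and by
$$(\max_{\bar y}\chi)\wedge\big(1-\max_{\bar y}(\chi\wedge(1-\varphi))\big).$$

Consider an average conditioned on $\chi(\bar x,\bar y)$. Let $U$ be the tree $\mathrm{cl}(\bar x\bar y)$ described by $\chi$, and let $U_0=\mathrm{cl}(\bar x)$. If $\bar a$ does not have the shape that $\chi$ prescribes for $\bar x$, which is a local condition, the average is 0. Otherwise it is an average over all embeddings $g$ of $U$ that extend the given embedding of $U_0$.

For $y\in U\setminus U_0$, let $S_y$ be the subtree formed by $y$ and its descendants, and let $y^-$ be the parent of $y$. Under a uniform $g$, the images of the vertices $y\notin U_0$ with $y^-\in U_0$ have the law $\prod_yw_{g(y^-),S_y}$, conditioned on being distinct and outside $\mathrm{cl}(\bar a)$. The conditioning event has probability $1-o(1)$, because all shares are $O((\ln n)^{-1/2})$ by Assumption 4.1(3). Given these images, the corresponding trees $S_y$ are embedded uniformly and independently.

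By induction, the law of $g$ is within $o(1)$ of the law obtained by drawing $g(y)$ from $w_{g(y^-),S_y}$, one vertex at a time and parents first. Replace each of these kernels by the combination from Lemma 4.5. This changes the average by at most $|U|\eta$. The vertices of $\mathrm{cl}(\bar a)$ can be named by operations $\max_u(\psi(\bar x,u)\wedge\cdot)$, where the local function $\psi$ says that $u$ is a specified member of $\mathrm{cl}(\bar x)$. Thus the average is approximated by operations that are allowed in terms.

Only finitely many pairs $(\ell,S)$ arise from $\varphi$. Connectives are uniformly continuous, and maxima and averages are 1-Lipschitz in the supremum norm. So the total error is at most $\varepsilon$ if $\eta$ is small and $n$ is large. $\square$

## 5. Predimension and typical structures

***In this section and up to Proposition 6.5 we fix $c$, $J$ and finitely many diffuse kernels, including the uniform ones.***

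For a set $B$ of vertices, let $\mathrm{At}(B)$ be the set of expressions $R(\bar u)$, where $R\in\sigma\setminus\tau$, the entries of $\bar u$ are in $B\cup\{*\}$, and $*$ occurs. Let $\Omega_B=\{0,1\}^{\mathrm{At}(B)}$. Let $Q_B$ be the product law under which $R(\bar u)$ has value 1 with probability $\theta_R$.

In a structure $\mathcal A$, the *row* $\mathrm{row}_B(b)\in\Omega_B$ lists the truth values obtained by substituting $b$ for $*$. For fixed $B$, the rows of the vertices outside $B$ are independent with law $Q_B$.

**Definition 5.1.** A vertex $b$ on level $\ell\ge1$ has *weight* $\rho(b)=\rho_\ell$, and the root has weight 0. The total weight of a set $B$ is $\rho(B)$. For closed $B$ and a block $H$ of $B$, let $P_{B,H}$ be the empirical law of $(\mathrm{row}_B(b))_{b\in H}$. Put
$$I(B)=c\sum_{H\text{ block of }B}D(P_{B,H}\|Q_B),\qquad\delta(B)=\rho(B)-I(B).$$
We call $\delta$ the *predimension*. For closed $B\subseteq C$, put $I(C/B)=I(C)-I(B)$ and $\delta(C/B)=\delta(C)-\delta(B)$.

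If $H$ is not a block of $B$, we let $P_{B,H}$ be the trivial law on the empty set of coordinates. In either case, $P_{B,H}\otimes Q$ denotes the extension of $P_{B,H}$ to $\Omega_C$ by independent coordinates distributed as in $Q_C$. The chain rule gives
$$I(C/B)=c\sum_{H\text{ block of }C}D(P_{C,H}\,\|\,P_{B,H}\otimes Q)\ \ge\ 0. \tag{5.1}$$

**Lemma 5.2.** *For closed $B$ and $C$ we have $\delta(B\cup C)+\delta(B\cap C)\le\delta(B)+\delta(C)$.*

**Proof.** The weight is additive, so we show that the contribution of each block to $I$ is supermodular. We have $\mathrm{At}(B\cap C)=\mathrm{At}(B)\cap\mathrm{At}(C)$ and $\mathrm{At}(B\cup C)\supseteq\mathrm{At}(B)\cup\mathrm{At}(C)$. For a block of $B\cap C$, apply both parts of Lemma 2.1. For a block of just one of $B$ and $C$, monotonicity suffices. $\square$

**Lemma 5.3.** *Fix $s$, and let $B_n\subseteq T_n$ be closed sets chosen independently of $\mathcal A$. Then w.h.p.*
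$$\sum_{C\supseteq B_n\text{ closed},\ |C|\le s}n^{-\delta(C)}\ \le\ n^{-\rho(B_n)+o(1)}.$$

**Proof.** Fix $C$. Deleting the members of $C$ from its blocks changes each $P_{C,H}$ by $O(1/m)$, and hence changes $I(C)$ by $o(1)$. The remaining rows are independent with law $Q_C$. By Lemma 2.2 there are $(\ln n)^{O(1)}$ possible families of empirical laws, and each contributes at most $n^{o(1)}$ to $\mathbb E\,n^{I(C)}$. Thus $\mathbb E\,n^{I(C)}\le n^{o(1)}$.

There are boundedly many shapes of $C$ over $B_n$, and each is realized by at most $n^{\rho(C\setminus B_n)+o(1)}$ sets. So the sum has expectation at most $n^{-\rho(B_n)+o(1)}$. Now apply Markov's inequality. $\square$

**Lemma 5.4.** *Fix $s$ and a diffuse kernel $\mu$. W.h.p., for all $v$ and all closed $B$ with $|B|\le s$, the law of $\mathrm{row}_B(b)$ for $b\sim\mu_v$ is within $o(1)$ of $Q_B$.*

**Proof.** We have $\mu_v(B)=o(1)$. For $u\in\Omega_B$, apply Lemma 2.3 to $\sum_{b\notin B}\mu_v(b)\mathbf 1[\mathrm{row}_B(b)=u]$. A deviation of fixed size has probability $n^{-\omega(1)}$, and there are $n^{O(1)}$ choices of $v$, $B$ and $u$. $\square$

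**Definition 5.5.** Let $B$ be closed in $\mathcal A$. A *scheme over $B$* consists of

- a $\sigma$-structure $\mathcal C\supseteq\mathcal A{\restriction}B$ whose $\tau$-reduct is a tree with the same root, and
- for each block $H$ of $C$, a law $P^*_H$ on $\Omega_C$ that has $P_{B,H}$ as a marginal.

Here a block of a new vertex $v$ is just a label $(v,j)$. Using the marginals of the laws $P^*_H$ in Definition 5.1, we obtain numbers $I^*(Y)$ and $\delta^*(Y)$ for closed $Y$ with $B\subseteq Y\subseteq C$. The scheme is *$\xi$-safe* if $\delta^*(Y/B)\ge\xi$ for all such $Y\ne B$.

**Proposition 5.6.** *Fix $s$ and $\xi>0$. W.h.p., for every closed $B$ and every $\xi$-safe scheme over $B$ with $|C|\le s$, there are at least $n^{\delta^*(C/B)-o(1)}$ embeddings $g:\mathcal C\to\mathcal A$ that fix $B$ pointwise and satisfy $\|P_{gC,gH}-P^*_H\|=o(1)$ for all blocks $H$ of $C$. The error terms are uniform.*

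**Proof.** Fix $B$. We may assume that $C\neq B$. Let $Y\supseteq B$ be a closed subset of $T_n$ such that $Y\setminus B$ meets no block. Let $F(Y)$ be the set of atoms whose entries lie in $Y$, or in $Y\cup\{b\}$ for a single $b$ in a block of $Y$.

Call an entry *special* if it lies in a block and not in $B$. An atom belongs to $F(Y)$ exactly when its nonspecial entries lie in $Y$ and its special entries, if any, all equal one vertex whose parent is in $Y$. Therefore
$$F(Y)\cap F(Y')=F(Y\cap Y'). \tag{5.2}$$
We condition on the atoms in $F(B)$. They determine $\mathcal A{\restriction}B$ and all $P_{B,H}$.

*Rounding.* Replace each $P^*_H$ by a law $P^\circ_H$, at distance $O(1/m)$, that is a possible empirical law of rows indexed by $H\setminus B$. If $H$ is a block of $B$, we require these rows to extend the given rows over $B$. This is achieved by rounding, for each $u\in\Omega_B$ separately, the numbers of rows that receive the various extensions of $u$.

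Rounding changes each $I^*(Y)$ by $o(1)$, and up to isomorphism there are only $(\ln n)^{O(1)}$ rounded schemes. There are $n^{O(1)}$ sets $B$. So it suffices to prove the assertion for one rounded scheme, with failure probability $n^{-\omega(1)}$.

*Candidates.* Let $M=\lceil\ln n\rceil$. From every nonempty $\mathrm{ch}(v)$ remove $B$ and the blocks. Divide the rest into nearly equal cells, indexed by the pairs $(y,i)$ with $y\in C\setminus B$ and $1\le i\le M$. By Assumption 4.1(1) and (2), the cells on level $\ell$ are nonempty and have size $n^{\rho_\ell+o(1)}$.

An *$i$-candidate* is an embedding $g$ of the tree $C$ that fixes $B$ and sends each $y\in C\setminus B$ to a cell with index $(y,i)$. It is *good* if it embeds $\mathcal C$ in $\mathcal A$ and, for every $H$, the rows over $gC$ of the members of $gH\setminus B$ have empirical law $P^\circ_H$. This event depends only on the atoms in $F(gC)$. Let $X_i$ be the number of good $i$-candidates.

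*Moments.* Let $B\subseteq Y\subseteq C$ be closed, and condition on values of the atoms in $F(gY)$ that agree with the restriction of the rounded scheme to $Y$. The remaining atoms inside $gC$ take the required values with probability bounded away from 0. Applying Lemma 2.2 to each block, we find that $g$ is good with conditional probability
$$n^{-I^*(C/Y)+o(1)}. \tag{5.3}$$
Taking $Y=B$ gives $\mathbb EX_i=n^{\delta^*(C/B)+o(1)}$.

For two $i$-candidates $g$ and $g'$, the set $Y$ on which they agree is closed, and $gC\cap g'C=gY$. By (5.2), their goodness is independent given the atoms in $F(gY)$. In particular, pairs with $Y=B$ contribute nothing to the variance. For any other $Y$ there are at most $n^{\rho(C\setminus B)+\rho(C\setminus Y)+o(1)}$ pairs. By (5.3),
$$\operatorname{Var}X_i\le\sum_{Y\ne B}n^{\delta^*(C/B)+\delta^*(C/Y)+o(1)}\le(\mathbb EX_i)^2\,n^{-\xi+o(1)}.$$
So $X_i<\mathbb EX_i/2$ with probability at most $n^{-\xi+o(1)}$.

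By (5.2), the variables $X_1,\dots,X_M$ depend on disjoint sets of atoms outside $F(B)$. They are therefore all this small with probability at most $n^{-(\xi-o(1))M}=n^{-\omega(1)}$. $\square$

By a diagonal argument, there are sets $\mathbf Y_n\subseteq\mathbf W_n$ with $\mathbb P_n(\mathbf Y_n)\to1$ and the following property. For every $s$ and $\xi$, once $n$ is large, all members of $\mathbf Y_n$ satisfy the conclusions of Proposition 5.6, of Lemma 5.4 for our fixed kernels, and of Lemma 5.3 for $B_n=\{\text{root}\}$. We call these structures *typical*.

## 6. A back-and-forth argument

We compare typical structures $\mathcal A\in\mathbf Y_n$ and $\mathcal A'\in\mathbf Y_{n'}$. A statement holds *eventually* if, for every $s$, it holds for all closed $B,B'$ with at most $s$ elements in all such structures, once $n$ and $n'$ are large enough.

***Error terms $o(1)$ may depend on $s$. The integers $k$ and $K$ below never do.***

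**Definition 6.1.** A closed set $B$ is *$k$-strong* if $\delta(C/B)\ge-1/k$ for every closed $C\supseteq B$ with $|C\setminus B|\le k$. A *$k$-matching* is an isomorphism $\mathcal A{\restriction}B\to\mathcal A'{\restriction}B'$ between $k$-strong sets such that $\|P_{B,H}-P_{B',H'}\|\le1/k$ for all corresponding blocks $H=H(v,j)$ and $H'=H(v',j)$.

We use the isomorphism to identify $\Omega_B$ with $\Omega_{B'}$. It need not preserve membership in blocks. A $K$-matching is a $k$-matching whenever $K\ge k$.

**Lemma 6.2.** *Fix $K$. Eventually, if $B$ is $K$-strong, then for every real $\theta$ there are at most $n^{\theta+1/K+o(1)}$ closed sets $C\supseteq B$ with $|C\setminus B|\le K$ and $\delta(C/B)\le\theta$.*

**Proof.** Let $X$ be the number of such sets, and fix $j\in\mathbb N^+$. For a sequence $C_1,\dots,C_j$ of them, put $U_i=B\cup C_1\cup\dots\cup C_i$. By Lemma 5.2, and since $B$ is $K$-strong,
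$$\delta(U_i/U_{i-1})\le\delta(C_i/B)-\delta\big((C_i\cap U_{i-1})/B\big)\le\theta+1/K.$$
Thus $\delta(U_j)\le\rho(B)+j(\theta+1/K)$. Each $U_j$ has bounded size and arises from boundedly many sequences. Lemma 5.3 for the root now gives
$$X^j\le n^{\rho(B)+j(\theta+1/K)+o(1)}.$$
Take $j$th roots, and use that $j$ is arbitrary. $\square$

Let $v\in B$. A child $b\notin B$ of $v$ is *$K$-free over $B$* if $\delta(Z/B)\ge\rho(b)-2/K$ for every closed $Z\supseteq B\cup\{b\}$ with $|Z\setminus B|\le K$.

**Lemma 6.3.** *(i) Let $B$ be $K$-strong and let $v\in B$. Every child of $v$ outside $B$ with weight 0 is $K$-free. For each of our block and diffuse kernels $\mu$ that is defined at $v$, the $K$-free children eventually have $\mu_v$-measure $1-o(1)$.*

*(ii) For every $k$, the following holds for all sufficiently large $K$. Let $B\to B'$ be a $K$-matching, and let $b,b'$ be $K$-free children of corresponding vertices with $\mathrm{row}_B(b)=\mathrm{row}_{B'}(b')$. Then adding $b\mapsto b'$ gives a $k$-matching.*

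**Proof.** (i) The first claim is immediate from the definitions. Let the children of $v$ be on level $\ell$. By Lemma 6.2, at most $n^{\rho_\ell-1/K+o(1)}$ children outside $B$ fail to be $K$-free. Each has measure at most $n^{-\rho_\ell+o(1)}$, and $\mu_v(B)=o(1)$.

(ii) Put $C=B\cup\{b\}$ and $C'=B'\cup\{b'\}$. The extended map is an isomorphism because the rows agree. Since $\delta(C/B)\le\rho(b)$, we have $\delta(Z/C)\ge-2/K$ for all closed $Z\supseteq C$ with $|Z\setminus C|<K$. So $C$ is $k$-strong if $K\ge2k$.

Freeness with $Z=C$ gives $I(C/B)\le2/K$. By (5.1) and Pinsker's inequality,
$$\|P_{C,H}-P_{B,H}\otimes Q\|\le(cK)^{-1/2}$$
for all blocks $H$ of $C$. The same statements hold for $C'$. Hence $\|P_{C,H}-P_{C',H'}\|\le1/K+2(cK)^{-1/2}$, which is at most $1/k$ for large $K$. $\square$

**Proposition 6.4.** *For every $k$ there are $K$ and $r$ such that, eventually, for every $K$-matching $B\to B'$ and every $b\in T_n$, the matching extends to a $k$-matching $C\to C'$ with $b\in C$ and $|C\setminus B|\le r$.*

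**Proof.** Let $\rho_+$ be an integer upper bound for the exponents, and let $\rho_->0$ be a lower bound for the positive exponents. Put
$$r=\Delta+k^2(\Delta\rho_++1),\qquad\lambda=\frac1{3k},$$
and choose an integer $K_0\ge\max\{r+k,\ 3k,\ 2/(\lambda\rho_-)\}$. Choose $K_0\le K_1\le\dots\le K_r=K$ so that Lemma 6.3(ii) takes $K_{i+1}$-matchings to $K_i$-matchings.

*Step 1: the set $C$.* Start with $C=B\cup\mathrm{cl}(b)$, for which $\delta(C/B)\le\Delta\rho_+$. While $C$ is not $k$-strong, replace it by a closed set with at most $k$ more vertices whose predimension is smaller by more than $1/k$.

After $k(\Delta\rho_++1)$ replacements we would have $\delta(C/B)<-1$ and $|C\setminus B|\le r$. This is impossible because $B$ is $K$-strong. So we reach a $k$-strong $C$ with $|C\setminus B|\le r$.

*Step 2: vertices of weight zero.* Suppose that we have a $K_{i+1}$-matching, and that some $a\in C\setminus B$ has weight 0 and a parent $v\in B$. Then $a$ is $K_{i+1}$-free. Apply Lemmas 5.4 and 6.3(i) to the uniform kernel. As $Q_{B'}$ has full support, the image of $v$ has a $K_{i+1}$-free child $a'$ with the same row as $a$. Adding $a\mapsto a'$ gives a $K_i$-matching.

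Repeat this as long as possible, which is at most $r$ times, and rename the enlarged sets $B$ and $B'$. We now have a $K_0$-matching, and
$$\rho(Y\setminus B)\ge\rho_-\quad\text{for all closed }Y\text{ with }B\subsetneq Y\subseteq C. \tag{6.1}$$
If $C=B$ we are done, so suppose that $C\neq B$.

*Step 3: a safe scheme over $B'$.* Identify $B$ with $B'$ and take $\mathcal C=\mathcal A{\restriction}C$. Let $H$ be a block of $C$. Write $P=P_{B,H}$ and $P'=P_{B',H'}$; both are trivial if $H$ is not a block of $B$. Write $P_{C,H}(u,u')=P(u)W_u(u')$, where $W_u$ is the conditional law of the remaining coordinates. Define
$$\alpha(u)=(1-\lambda)\min\{P(u),P'(u)\},$$
$$P^*_H(u,u')=\alpha(u)W_u(u')+\big(P'(u)-\alpha(u)\big)Q(u').$$
The first marginal of $P^*_H$ is $P'$, so this is a scheme over $B'$. Both $P^*_H$ and $P_{C,H}$ dominate the measure $\alpha(u)W_u(u')$, whose mass is at least $(1-\lambda)(1-1/K_0)$. Hence
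$$\|P^*_H-P_{C,H}\|\le\lambda+1/K_0\le\frac2{3k}. \tag{6.2}$$

Let $Y$ be as in (6.1), let $H$ be a block of $Y$, and let a superscript $Y$ denote restriction to the coordinates in $\mathrm{At}(Y)$. Convexity, applied for each $u$, gives
$$D(P_H^{*Y}\|P'\otimes Q^Y)\le\sum_u\alpha(u)D(W_u^Y\|Q^Y)\le(1-\lambda)D(P_{Y,H}\|P\otimes Q^Y).$$
By (5.1), $I^*(Y/B')\le(1-\lambda)I(Y/B)$. Since $B$ is $K_0$-strong, $I(Y/B)\le\rho(Y\setminus B)+1/K_0$. Therefore
$$\delta^*(Y/B')\ge\lambda\rho(Y\setminus B)-1/K_0\ge\lambda\rho_-/2.$$
So the scheme is $(\lambda\rho_-/2)$-safe.

*Step 4: a strong copy.* Let $\theta=\delta^*(C/B')$. Proposition 5.6 gives at least $(n')^{\theta-o(1)}$ embeddings $g$ into $\mathcal A'$ whose empirical laws are within $o(1)$ of the laws $P^*_H$. Each satisfies $\delta(gC/B')=\theta+o(1)$.

If $gC$ is not $k$-strong, then it is contained in a closed set $Z$ with
$$|Z\setminus B'|\le r+k\le K_0\quad\text{and}\quad\delta(Z/B')\le\theta-1/k+o(1).$$
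By Lemma 6.2 there are at most $(n')^{\theta-2/(3k)+o(1)}$ such sets $Z$, and each accounts for boundedly many $g$. So $C'=gC$ is $k$-strong for some $g$. By (6.2), this $g$ is eventually a $k$-matching. $\square$

**Proposition 6.5.** *For every term $\mathsf t(\bar x)$ over the fixed kernels and every $\varepsilon>0$, there is $k$ such that the following holds eventually. If a $k$-matching $B\to B'$ sends $\bar a$ to $\bar a'$, then $|\mathcal A(\mathsf t(\bar a))-\mathcal A'(\mathsf t(\bar a'))|\le\varepsilon$.*

**Proof.** We use induction on $\mathsf t$. Local functions are preserved by every matching, and connectives are handled by uniform continuity.

For $\mathsf t=\max_y\mathsf t_0$, let $k_0$ work for $\mathsf t_0$ and $\varepsilon$, and take $K$ from Proposition 6.4 for $k_0$. Extend a given $K$-matching to a $k_0$-matching whose domain contains a maximizing vertex. This shows that $\mathcal A'(\mathsf t(\bar a'))\ge\mathcal A(\mathsf t(\bar a))-\varepsilon$. The other inequality follows by symmetry.

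For $\mathsf t=\mathbb E_{y\sim\mu_x}\mathsf t_0$, let $k_0$ work for $\mathsf t_0$ and $\varepsilon/2$. Take $K\ge4/\varepsilon$ large enough for Lemma 6.3(ii) with $k_0$, and consider a $K$-matching. Let $v$ and $v'$ be the values of $x$. If they are on the wrong level, both averages are 0.

Otherwise, let $b\sim\mu_v$ and $b'\sim\mu_{v'}$. For a block kernel, the laws of $\mathrm{row}_B(b)$ and $\mathrm{row}_{B'}(b')$ are within $1/K$ of each other, by the definition of a matching. For a diffuse kernel they are within $o(1)$, by Lemma 5.4. Using Lemma 6.3(i), we can couple $b$ and $b'$ so that, with probability at least $1-1/K-o(1)$, they are $K$-free and have equal rows. In that event the values of $\mathsf t_0$ differ by at most $\varepsilon/2$. So the averages differ by at most $\varepsilon/2+1/K+o(1)\le\varepsilon$. $\square$

**Proposition 6.6.** *For every mean-max formula $\varphi(\bar x)$ there is a local function $\psi(\bar x)$ such that, for every $\varepsilon>0$,*
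$$\max_{\bar a}\ \mathbb P_n\big(|\mathcal A(\varphi(\bar a))-\mathcal A(\psi(\bar a))|>\varepsilon\big)\to0.$$

**Proof.** Given $\varepsilon$, take a term from Proposition 4.6, and then $k$ from Proposition 6.5. Call $(\mathcal A,\bar a)$ *regular* if $\mathcal A$ is typical, $B=\mathrm{cl}(\bar a)$ is $k$-strong, and $\|P_{B,H}-Q_B\|\le1/(2k)$ for all blocks $H$ of $B$.

Take any sequence of tuples $\bar a$. By Lemma 5.3, w.h.p. $\delta(C)\ge\rho(B)-o(1)$ for all closed $C\supseteq B$ with $|C\setminus B|\le k$. Since $\delta(B)\le\rho(B)$, the set $B$ is then $k$-strong. Taking $C=B$ gives $I(B)=o(1)$. By Pinsker's inequality, $(\mathcal A,\bar a)$ is therefore regular with probability $1-o(1)$, uniformly in $\bar a$.

If two regular pairs have the same isomorphism type $q$ of $(\mathcal A{\restriction}\mathrm{cl}(\bar a),\bar a)$, then the isomorphism is a $k$-matching. For large $n$ and $n'$, their values of $\varphi$ thus differ by at most $3\varepsilon$. So these values lie in a closed interval $V_{q,\varepsilon}$ of length at most $3\varepsilon$.

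For a tuple of the right shape, $q$ has a positive probability that does not depend on $n$. Hence any two of the intervals $V_{q,\varepsilon}$, $\varepsilon>0$, intersect. So they all have a common point, which we take as the value of $\psi$ on $q$. $\square$

## 7. The main results

**Theorem 7.1.** *Suppose that $\mathbf T$ satisfies Assumption 4.1. Let $\mathbb G$ be a local network, $\varphi(\bar x)$ a mean-max formula, and $\chi(\bar x)$ a closure type over $\tau$. Then there is a finitely supported law $\pi$ on $[0,1]$ with the following property: whenever $\mathcal T_n\models\chi(\bar a_n)$ for all large $n$, the value $\mathcal A(\varphi(\bar a_n))$ converges in distribution to $\pi$. The law $\pi$ depends on $\mathbf T$ only through its height, exponents and profiles.*

**Proof.** By Lemma 3.4 we may assume that $\mathbb G$ is independent. Take $\psi$ from Proposition 6.6. The law of $\mathcal A(\psi(\bar a_n))$ has finite support and does not depend on $n$ or on $\bar a_n$. We take it as $\pi$.

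Suppose that two sequences have the same height, exponents and profiles. Use one of them for even $n$ and the other for odd $n$. The resulting sequence satisfies Assumption 4.1, so the two limits agree. $\square$

For height two, the logic can recover the profiles. This gives a converse.

**Theorem 7.2.** *Let $\Delta=2$, and suppose that parts (1) and (2) of Assumption 4.1 hold with $\rho_2>0$. Suppose also that, for every $k\ge1$,*
$$\frac{\max_b|\mathrm{ch}(b)|^k}{\sum_b|\mathrm{ch}(b)|^k}=O\Big(\frac1{\ln n}\Big),$$
*where $b$ ranges over the children of the root. Then the following are equivalent.*

*(a) Part (3) of Assumption 4.1 holds.*

*(b) For every signature and every local network, every mean-max sentence converges in distribution.*

*(c) For every signature, every mean-max sentence converges in distribution under the uniform distribution on $\mathbf W_n$.*

**Proof.** Theorem 7.1 shows that (a) implies (b), and (b) implies (c). Assume (c). The profiles of the one-vertex tree are zero by part (1) of the assumption. So it remains to consider $S_k$ at the root, for $k\ge1$.

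Order the children of the root by decreasing number of children. Write $w$ and $f_n$ for $w_{\mathrm{root},S_k}$ and $f_{\mathrm{root},S_k}$. Since $\mathsf N(b,S_k)=\binom{|\mathrm{ch}(b)|}k$, the functions $f_n$ are nonincreasing and uniformly bounded. They have integral 1, so $f_n(t)\le1/t$. By Helly's selection theorem and dominated convergence, $(f_n)$ is relatively compact in $L^2$. We show that it has only one limit point.

Let $\chi_k(x,\bar y)$ say that $x$ is a child of the root and that $y_1,\dots,y_k$ are distinct children of $x$. For binary symbols $R_1,\dots,R_j$, let
$$\varphi_j=\max\Big(\mathrm{am}\Big(\frac1j\sum_{i\le j}R_i(z,x):x\bar y:\chi_k\Big):z:\text{“$z$ is a leaf”}\Big).$$
Its value is $(1+\max_zX_z)/2$, where
$$X_z=\frac1j\sum_{i\le j}\sum_bw(b)\,\epsilon_{i,z,b}$$
and the $\epsilon_{i,z,b}$ are independent uniform signs. The $X_z$ are independent and identically distributed. There are $n^{\rho+o(1)}$ of them, where $\rho=\rho_1+\rho_2>0$.

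Consider a subsequence along which $f_n\to f$. Since $|\ln\cosh a-\ln\cosh a'|\le|a^2-a'^2|/2$, we have
$$\frac{\ln\mathbb E\exp(\theta jX_z\ln n)}{j\ln n}=\int\ln\cosh(\theta f_n)\ \longrightarrow\ \Lambda_f(\theta):=\int\ln\cosh(\theta f).$$
The function $\Lambda_f$ is finite and differentiable, so Lemma 2.4 applies. If $f=0$, the rate function is infinite away from 0, and $\max_zX_z\to0$ in probability.

Suppose that $f\ne0$. As $f$ is bounded and in $L^2$, the even function $\Lambda_f$ is analytic near 0, and $\Lambda_f''(0)=\int f^2>0$. So $\Lambda^*_f$ is analytic near 0, vanishes at 0, and is strictly increasing just to the right of 0. For small $x>0$ we get
$$\mathbb P_n(X_z\ge x)=n^{-j\Lambda^*_f(x)+o(1)}.$$
Hence, for every large $j$, $\max_zX_z$ converges in probability to the number $x_j>0$ with $\Lambda_f^*(x_j)=\rho/j$. Moreover, $x_j\to0$ as $j\to\infty$.

Now let $f$ and $g$ be two limit points. By (c), either both are zero, or both are nonzero and $\Lambda_f^*(x_j)=\Lambda_g^*(x_j)$ for all large $j$. In the second case, analyticity gives $\Lambda^*_f=\Lambda^*_g$ near 0, and hence $\Lambda_f=\Lambda_g$ near 0.

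All Taylor coefficients of $\ln\cosh$ of positive even degree are nonzero, so $\int f^{2i}=\int g^{2i}$ for all $i\ge1$. Thus the image of the measure $f^2\,dt$ under $f^2$ and the image of $g^2\,dt$ under $g^2$ have the same moments. They have compact support, so they are equal. It follows that $\{f>a\}$ and $\{g>a\}$ have the same Lebesgue measure for all $a>0$. Since $f$ and $g$ are nonincreasing, $f=g$ almost everywhere. $\square$

We can now answer the question from the introduction.

**Corollary 7.3.** *For every $\gamma>0$, the conclusion of Theorem 7.1 holds for the trees of Example 4.3(a). For these trees, with the uniform distribution and a binary symbol $R$, let $\varphi(z)=\mathrm{am}(R(z,x):xy:\chi_1)$. The maximum of $\varphi$ over the leaves converges in probability to the number $p>1/2$ defined by (1.1), and $\varphi$ is not asymptotically equivalent to any closure-basic formula.*

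**Proof.** The first claim follows from Example 4.3. In the preceding proof, take $j=k=1$ and $f=\gamma^{-1}\mathbf 1_{(0,\gamma]}$. Then $\rho=1$ and
$$\Lambda^*_f(x)=\gamma\big(\ln2-h((1+x)/2)\big)\qquad(0\le x\le1).$$
This function is continuous and strictly increasing. So the tail estimate holds for all $x\in(0,1)$, which gives the limit $p$.

For a fixed leaf, $\varphi$ tends to $1/2$ in probability, and every isomorphism type of the closure of the leaf has a fixed positive probability. A local function asymptotically equivalent to $\varphi$ would therefore equal $1/2$ on all leaves. This contradicts $p>1/2$. $\square$

A *sentence of continuous logic* about a metric space is built from the distance by continuous connectives, $\sup$ and $\inf$, and has no free variables.

**Corollary 7.4.** *Let $\kappa>0$, and let $M_m=e^{(\kappa+o(1))m}$ be integers. Choose $M_m$ words independently and uniformly from $\{0,1\}^m$, and equip the resulting code with the normalized Hamming distance. Then the value of every sentence of continuous logic converges in probability, as $m\to\infty$, to a constant that depends only on the sentence and on $\kappa$.*

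**Proof.** Put $m=\lfloor\ln n\rfloor$. Let the root of $\mathcal T_n$ have $m$ heavy and $m^2$ light children, and let there be $M_m$ leaves. Give each light child $\lfloor M_m/m^3\rfloor$ leaves, and divide the rest as equally as possible among the heavy children. Assumption 4.1 holds with exponents $(0,\kappa)$ and $f_{1,S_k}=\mathbf 1_{(0,1]}$.

Let $R$ be a uniformly random binary relation. Assign to each leaf $z$ the word $(R(z,b))_{b\text{ heavy}}$. These words have the law of the code. The formula
$$\mathrm{am}\big(|R(z,x)-R(z',x)|:xy:\chi_1\big)$$
differs from the distance between the words of $z$ and $z'$ by $o(1)$, uniformly. So a sentence about the code is within $o(1)$ of a mean-max sentence.

By Proposition 6.6, the value of this sentence is asymptotically a function of the single atom $R(\mathrm{root},\mathrm{root})$. The code is independent of that atom, so the function is constant. By Theorem 7.1, the constant depends only on the sentence and on $\kappa$. $\square$

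Finally, we show that the first two parts of the assumption are needed. The second example below is Example 6.2 of [13] with about $\ln n$ heavy children. Compared with Corollary 7.3, it shows that the number of heavy children does not by itself decide convergence: their size relative to the light children matters too.

**Proposition 7.5.** *Theorem 7.1 becomes false, even for the uniform distribution, if either part (1) or part (2) of Assumption 4.1 is omitted.*

**Proof.** Let $m=\lceil\ln n\rceil$, and consider two sequences of trees of height two.

- (A) The root has a set $H$ of $m$ children, each with $n$ children.
- (B) The root has a set $H$ of $m$ children with $n^3$ children each, and $n$ further children with $n$ children each.

Sequence (A) satisfies parts (2) and (3), and sequence (B) satisfies parts (1) and (3).

We first show that, w.h.p., the indicator of $H$ is given by a mean-max formula. This is clear for (A). For (B), take binary symbols $R_1,\dots,R_4$ and let
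$$\beta(u)=\max\big(\mathrm{am}(R_1(z,x)\wedge\dots\wedge R_4(z,x):xy:\chi_1):z:E(u,z)\big).$$
A given leaf is related to all of $H$ by all four relations with probability $2^{-4m}$, and $2.5<4\ln2<3$. So w.h.p. $\beta\ge1-o(1)$ on $H$.

For a small fixed $\eta>0$, Lemma 2.2 shows that a given leaf is so related to at least $(1-\eta)m$ members of $H$ with probability at most $n^{-2.5}$. Only $n^2$ leaves have a parent outside $H$. So w.h.p. $\beta\le1-\eta+o(1)$ on the rest of level 1. Applying a continuous connective and restricting to level 1 gives the indicator of $H$.

Let $R$ be another binary symbol. In both cases, w.h.p. every subset of $H$ has the form $\{b\in H:R(z,b)\}$ for some leaf $z$, because $2^m(1-2^{-m})^n\to0$. Hence every monadic second-order sentence about the structure induced on $H$ is w.h.p. expressed by a mean-max sentence.

By Kaufmann and Shelah [11], there are a finite relational signature and a monadic second-order sentence whose probability in a uniformly random structure on $m$ points has no limit. Add that signature to $\sigma$. Since $m$ runs through all large integers, the corresponding mean-max sentence does not converge in distribution. $\square$
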